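\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\half}{{\textstyle\frac{1}{2}}}
\newcommand{\ca}{{\cal A}}
\newcommand{\cc}{{\cal C}}
\newcommand{\cd}{{\cal D}}
\newcommand{\ce}{{\cal E}}
\newcommand{\ccf}{{\cal F}}
\newcommand{\cp}{{\cal P}}
\newcommand{\cq}{{\cal Q}}
\newcommand{\crr}{{\cal R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\Nbar}{{\bar{N}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ad}{ad}

\title{The Nonlinear Filter of an Elliptic Diffusion on a Closed Manifold
  Has Full Support for Generic Pairs of Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

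\begin{document}

\maketitle

\begin{abstract}
We study the support of a nonlinear filter, regarded as a random point of the Fr\'echet
manifold of smooth, positive probability densities. The signal is a smooth elliptic
diffusion on a closed, connected manifold of any dimension. It is observed through $m$
smooth sensor functions in independent white noise. For $m\ge2$ and an open, dense set of
sensors, we prove that the support is the whole manifold of densities, at every positive
time and from every prior. Almost every trajectory of the filter is then dense. For every
such signal we also construct a single scalar sensor with these properties. The underlying
result is that the heat equation, with the sensors as multiplicative controls, is
approximately controllable between positive densities, up to normalisation and in
arbitrarily short time. The proof concentrates the posterior on finitely many points, and
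then moves and splits these points while retaining control of all their weights.
\end{abstract}

\section{Introduction} \label{se:intro}

A {\em nonlinear filter} is the process of conditional distributions of a hidden Markov
signal, given a growing record of noisy observations. One aim of information geometry is
to treat this process as a motion on a statistical manifold, and to approximate it on
submanifolds \cite{bhl,brpi,newt15}. In \cite{newt18}, N.J.~Newton constructs manifolds for
this purpose. Their points are densities of class $C^k_b$, $k\le\infty$, that are bounded
away from zero. They carry all of Amari's $\alpha$-connections, and the two terms of the
filtering equation are affine in their mixture and exponential charts, respectively.
Signals on a torus are among the intended applications.

Once such a state space is available, one can ask how much of it the filter occupies. If
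the posteriors were confined to a small closed subset, then that subset would be the right
object to study and to approximate. The observations supply only finitely many directions of
noise, and the prediction step is smoothing, so such confinement is plausible. It does
occur in examples (Proposition \ref{pr:cos}). We show that it is exceptional as soon as there
are two sensors.

Throughout, $B$ is a closed (compact, connected, boundaryless) smooth Riemannian manifold of
dimension $d\ge1$, with normalised volume $\mu$. The signal $X$ is a diffusion on $B$ with
generator $\half\Delta+b$, where $b$ is a smooth vector field. Every smooth elliptic diffusion
has this form for exactly one metric. The {\em prior} $\pi_0$, which is the law of $X_0$, is
arbitrary. The observation process is
\begin{equation}
Y_t=\int_0^t h(X_s)\,ds+W_t,\qquad h=(h_1,\ldots,h_m)\in C^\infty(B;\R^m), \label{eq:obs}
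\end{equation}
where $W$ is a standard Brownian motion independent of $X$. Let $\Nbar$ be the manifold of
probability measures with smooth, strictly positive $\mu$-densities, with the $C^\infty$
topology. (On a torus this is the Fr\'echet manifold of \cite{newt18}.) For $t>0$, the
conditional law $\pi_t$ of $X_t$ given $(Y_s,s\le t)$ lies in $\Nbar$.

Our main result (Theorem \ref{th:generic}) is the following. {\em For $m\ge2$ there is an open,
dense set of sensors $h\in C^\infty(B;\R^m)$ such that, for every drift and every prior,}
\begin{equation}
\PR(\pi_t\in O)>0\quad\hbox{\em for all $t>0$ and all non-empty open $O\subset\Nbar$}.
\label{eq:full}
\end{equation}
The number of sensors does not grow with $d$, so $h$ may be very far from injective. For these
sensors the sequence $\pi_1,\pi_2,\ldots$ is almost surely dense in $\Nbar$. Theorem
\ref{th:scalar} constructs, on every $B$, a particular scalar sensor with the same properties.
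We do not decide whether a generic scalar sensor has them.

Earlier work on the size of the filter is mainly concerned with excluding finite-dimensional
realisations. This was done for the cubic sensor in \cite{hms}. The Lie-algebraic criteria of
\cite{ocon,ocpa} use the Malliavin calculus, and give densities for finite-dimensional
projections of the filter. In \cite{ksy}, the authors rule out finite-dimensional estimation
algebras on closed manifolds. Results of this type do not locate the support. In \cite{chmi},
M.~Chaleyat-Maurel and D.~Michel prove a theorem of Stroock-Varadhan type, which describes the
support as the closure of the set of solutions of a control system. In our setting this is
\begin{equation}
\partial_t\psi=(\ca+c)\psi+\sum_{i=1}^m v_i(t)h_i\psi, \label{eq:control}
\end{equation}
where $\ca$ is the forward operator of $X$, $c=-\half|h|^2$, and the $v_i$ are the controls.
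The problem is to determine that closure.

Bilinear systems such as (\ref{eq:control}) are not exactly controllable \cite{bms}. The closest
positive result known to us is that of A.~Duca, E.~Pozzoli and C.~Urbani \cite{dpu}. They prove
small-time approximate controllability of heat equations on flat tori, under a saturation
hypothesis satisfied by suitable trigonometric controls. Their method was introduced for the
Schr\"odinger equation in \cite{dune}, and is combined with gradient flows in \cite{bepo}. It rests
on the fact that a rapidly oscillating control in the direction $f$ multiplies $\psi$ by
$\exp|\nabla f|^2$. Only one sign of the exponent is produced, and the other must be recovered
from an identity such as $\cos^2+\sin^2=1$. When the functions $1$, $h_i$ and
$\nabla h_i\cdot\nabla h_j$ ($i\le j$) are linearly independent, there is no such identity.

Our argument passes through the boundary of $\Nbar$. A short period of diffusion, followed by a
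strong Bayesian update, moves a point mass to another point. It also multiplies the mass by an
exponentially large or small factor that depends on the point, and so it usually destroys a
mixture of several point masses. However, if {\em all} mixtures on a finite set can be reached,
then these factors can be cancelled in advance. We call such a set {\em free}. Free sets can be
carried along the gradient flows of the sensors, in both directions. They can also be enlarged:
for topological reasons, a sufficiently strong update has a point with more than one
destination, and a mass placed there can be split. Induction on the number of points then shows
that every finite set is free.

Section \ref{se:path} reduces (\ref{eq:full}) to a reachability property in the weak topology.
Section \ref{se:free} introduces free sets, and shows how to move and split them. Section
\ref{se:mag} gives a local criterion for rearranging a free set at will. Sections \ref{se:two}
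and \ref{se:one} treat the cases $m\ge2$ and $m=1$.

\section{The pathwise filter} \label{se:path}

Let $\cp$ be the compact metrisable space of probability measures on $B$, with the weak topology.
For a non-zero finite measure $\sigma$, let $[\sigma]:=\sigma/\sigma(B)$. Let $H$ be the linear
span of $h_1,\ldots,h_m$. We allow $c$ in (\ref{eq:control}) to be any smooth function. For bounded,
measurable $y:[0,t]\rightarrow\R^m$, define an operator $\Psi_t^y$ on measures by
\begin{equation}
\int\varphi\,d(\Psi_t^y\sigma)
 =\int\E_x\left[\varphi(X_t)\,e^{\,y_t\cdot h(X_t)-\int_0^ty_s\cdot dh(X_s)
   +\int_0^tc(X_s)ds}\right]\sigma(dx). \label{eq:robust}
\end{equation}
When $c=-\half|h|^2$, Clark's robust form of the Kallianpur-Striebel formula states that
$\pi_t=[\Psi_t^Y\pi_0]$ almost surely \cite{clcr}. If $y$ is smooth and $y_0=0$, then
$\Psi_t^y\sigma$ solves (\ref{eq:control}) with $v=\dot y$, by the Feynman-Kac formula.

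Let $K_t:=\Psi_t^0$. If $y$ is a right-continuous step function, then $\Psi_t^y$ is a finite
product of operators $K_s$ and multiplications by functions $e^f$, $f\in H$, the latter coming
from the jumps of $y$. We call such a product a {\em word}, and the sum of the times $s$ its
{\em duration}. Every word arises from a step function. For each word $A$, the map
$\sigma\mapsto[A\sigma]$ is continuous on $\cp$.

\begin{proposition} \label{pr:cont}
Let $t>0$ and let $\sigma_j\rightarrow\sigma$ in $\cp$. Let $y^j$ be uniformly bounded, with
$y^j\rightarrow y$ in $L^2[0,t]$ and $y^j_t\rightarrow y_t$. Then
$[\Psi_t^{y^j}\sigma_j]\rightarrow[\Psi_t^y\sigma]$ in $\Nbar$.
\end{proposition}

\begin{proof}
The drift and quadratic variation of $h(X)$ have bounded time derivatives. So the exponents in
(\ref{eq:robust}) converge in mean square and have bounded exponential moments, uniformly in $x$.
For continuous $\varphi$, the expectations therefore converge uniformly in $x$. They are
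continuous in $x$ for step functions $y$, and hence for all $y$. This proves weak convergence.

The measure $\chi_s:=e^{-y_s\cdot h}\Psi_s^y\sigma$ is a weak solution of
\[
\partial_s\chi=e^{-y_s\cdot h}(\ca+c)e^{y_s\cdot h}\chi=\half\Delta\chi+D_s\chi,
\]
where $D_s$ is a first-order operator whose coefficients are bounded in each $C^k(B)$ in terms of
$\sup|y|$. For step functions $y$, the Sobolev norms of each integer order $k$ satisfy
\[
\frac{d}{ds}\|\chi_s\|_k^2+\half\|\chi_s\|_{k+1}^2\le C_k\|\chi_s\|_k^2.
\]
Since $\cp$ is bounded in the norm of order $-d$, iteration bounds every $\|\chi_s\|_k$, $s>0$,
in terms of $s$, $k$ and $\sup|y|$. These bounds pass to general $y$, and they upgrade weak
convergence to smooth convergence. The limit is strictly positive by the parabolic Harnack
inequality.
\end{proof}

For $\nu\in\cp$ and $T>0$, let $\crr_T$ be the closure in $\cp$ of the set of measures $[A\nu]$,
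where $A$ ranges over the words of duration less than $T$. Let
\[
\crr:=\textstyle\bigcap_{T>0}\crr_T.
\]
We call $h$ {\em universal} if $\crr=\cp$ for every choice of $b$, $c$ and $\nu$. This property
depends only on $H$ and the metric.

\begin{proposition} \label{pr:conseq}
Suppose that $h$ is universal, and let $b$ be arbitrary.
\begin{enumerate}
\item[(i)] For any $c$, $\nu\in\cp$ and $t>0$, the normalised solutions at time $t$ of
(\ref{eq:control}), with initial condition $\nu$ and smooth controls, are dense in $\Nbar$.
\item[(ii)] For any prior, (\ref{eq:full}) holds.
\item[(iii)] For any prior, almost surely, $(\pi_n,n\ge1)$ visits every non-empty open subset of
$\Nbar$ infinitely often.
\item[(iv)] For any prior, and any exponential family $\ce$ with base measure $\mu$ and finitely
many continuous statistics,
\[
\limsup_{n\rightarrow\infty}\;\inf_{Q\in\ce}\cd_{\rm KL}(\pi_n\,|\,Q)=\infty
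\quad\hbox{almost surely}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $O\subset\Nbar$ be open and let $P\in O$. Choose $\tau\in(0,t/2)$ such that $[K_sP]\in O$ for
all $s\le2\tau$. The kernel of $K_s$ is smooth for $s>0$. So $P$ has a weak neighbourhood $O'$ such
that $[K_s\sigma]\in O$ for all $\sigma\in O'$ and $s\in[\tau,2\tau]$. Universality, applied to
$[K_{t-2\tau}\nu]$, provides a word $A$ of duration $s<\tau$ with $[AK_{t-2\tau}\nu]\in O'$. The word
$K_{2\tau-s}AK_{t-2\tau}$ has duration $t$ and takes $\nu$ into $O$. By Proposition \ref{pr:cont},
its step function can be replaced by a smooth $y$ with $y_0=0$. This proves (i).

It follows that the continuous paths $y$ with $y_0=0$ and $[\Psi_t^y\nu]\in O$ form a non-empty
open set. Such a set has positive Wiener measure. Conditionally on $X$, the process $Y$ is a
Brownian motion with a drift bounded by $\|h\|_\infty$. By the Cameron-Martin formula and the
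Cauchy-Schwarz inequality, it belongs to any set of Wiener measure $w$ with probability at least
$w^2\exp(-t\|h\|_\infty^2)$. This proves (ii).

Take $t=1$. By Proposition \ref{pr:cont}, one non-empty open set of paths serves for all priors
in a neighbourhood of $\nu$. Finitely many such neighbourhoods cover $\cp$. Since
$\pi_{n+1}=[\Psi_1^{Y_{n+\cdot}-Y_n}\pi_n]$, the conditional probability that $\pi_{n+1}\in O$,
given $(Y_s,s\le n)$, is bounded below by a positive constant. The conditional Borel-Cantelli
lemma, applied to a countable base of $\Nbar$, proves (iii).

For (iv), we may assume that the vector $S$ of statistics is affinely independent. Let
$\Lambda^*$ be the Legendre transform of its cumulant generating function under $\mu$. Then
\[
\inf_{Q\in\ce}\cd_{\rm KL}(P\,|\,Q)=\cd_{\rm KL}(P\,|\,\mu)-\Lambda^*(\E_PS).
\]
For $P\in\Nbar$, the point $\E_PS$ is interior to the convex hull of $S(B)$, where $\Lambda^*$
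is continuous. So the right-hand side is continuous on $\Nbar$. It is unbounded, since there are
$P_j\in\Nbar$ with $P_j\rightarrow\mu$ weakly and $\cd_{\rm KL}(P_j\,|\,\mu)\rightarrow\infty$. Now
apply (iii).
\end{proof}

\section{Free sets} \label{se:free}

Fix $b$, $c$ and $\nu$. A non-empty finite set $F\subset B$ is {\em free} if every probability
measure on $F$ belongs to $\crr$. Since $\crr$ is closed, a limit of free $n$-point sets is free.
If every finite set is free, then $\crr=\cp$.

For $f\in C^\infty(B)$ and $\eps>0$, let
\begin{equation}
A_\eps^f:=e^{f/\eps}K_\eps\quad{\rm and}\quad
T_f(x):=\mathop{\rm argmax}_{z\in B}\left\{f(z)-\half\dist(x,z)^2\right\}. \label{eq:prox}
\end{equation}
The set-valued map $T_f$ is the proximal map of $-f$. Parts (i) and (ii) of the next proposition are
familiar from optimal transport \cite{cms}.

\begin{proposition} \label{pr:prox}
\begin{enumerate}
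\item[(i)] If $z\in T_f(x)$, then $z$ is not in the cut locus of $x$, and
$x=\exp_z(-\nabla f(z))$. In particular, distinct points have disjoint images under $T_f$.
\item[(ii)] $T_f(x)$ is a single point for almost every $x$.
\item[(iii)] If $\max f-\min f>\half(\diam B)^2$, then $T_f(x)$ has more than one point for some $x$.
\item[(iv)] If $x_j\rightarrow x$ and $\eps_j\rightarrow0$, then every weak limit point of
$[A_{\eps_j}^f\delta_{x_j}]$ is supported in $T_f(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
At a maximiser $z$, the function $\half\dist(x,\cdot)^2$ is touched from below by a smooth
function. At a cut point of $x$, its symmetric second difference quotients are unbounded below
(Proposition 2.5 in \cite{cms}). So $z$ is not a cut point, and the first-order condition gives (i).

The maximum value $\varphi(x)$ in (\ref{eq:prox}) is Lipschitz in $x$. Wherever it is
differentiable, every maximiser equals $\exp_x\nabla\varphi(x)$. This proves (ii).

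If $T_f$ is everywhere single-valued, then it is continuous, since its graph is closed. It is
injective by (i), and hence surjective by invariance of domain. Under the hypothesis of (iii),
however, no minimum point of $f$ is in its image.

Let $k_\eps(x,z)$ be the density of $K_\eps\delta_x$. Varadhan's formula \cite{vara,molc} states
that $\eps\log k_\eps(x,z)\rightarrow-\half\dist(x,z)^2$, uniformly on $B\times B$. The drift and
the bounded potential $c$ do not affect this limit. Part (iv) follows by Laplace's principle.
\end{proof}

Let
\[
\ccf:=\{f+|\nabla f'|^2:\ f,f'\in H\}.
\]
This set contains $H$ and is invariant under positive scaling. The quadratic terms, which come
from the device of \cite{dune,dpu}, are needed only in section \ref{se:one}.

\begin{proposition} \label{pr:transport}
Let $f\in\ccf$ and $\eps_j\rightarrow0$. For each $j$, let $\{x_j^1,\ldots,x_j^n\}$ be free. If
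$[A_{\eps_j}^f\delta_{x_j^i}]\rightarrow\sigma^i$ for each $i$, then every convex combination of
$\sigma^1,\ldots,\sigma^n$ belongs to $\crr$.
\end{proposition}

\begin{proof}
Let $f'\in H$. When $X_0=x$, the variable $(f'(X_{2s})-f'(x))/\sqrt s$ converges in law, as
$s\rightarrow0$, to a centred Gaussian of variance $2|\nabla f'(x)|^2$. Its exponential moments are
bounded uniformly in $x$ and $s\le1$. Hence, for any $\sigma\in\cp$,
\[
e^{-f'/\sqrt s}K_{2s}\,e^{f'/\sqrt s}\sigma\rightarrow e^{|\nabla f'|^2}\sigma\quad\hbox{weakly}.
\]
By continuity, a word of duration $s$ maps $\crr_T$ into $\crr_{T+s}$, after normalisation. So
multiplication by $e^f$, $f\in\ccf$, maps $\crr_T$ into $\crr_{T+\eps}$ for every $\eps>0$. Therefore
\begin{equation}
[A_\eps^f\sigma]\in\crr_{3\eps}\quad\hbox{for all }\sigma\in\crr. \label{eq:step}
\end{equation}

Let $(\lambda_1,\ldots,\lambda_n)$ be a probability vector, and let $M_j^i>0$ be the total mass of
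$A_{\eps_j}^f\delta_{x_j^i}$. By freeness,
\[
\sigma_j:=\bigg[\sum_{i=1}^n\frac{\lambda_i}{M_j^i}\,\delta_{x_j^i}\bigg]\in\crr,
\]
however unequal these weights may be. By linearity,
\[
[A_{\eps_j}^f\sigma_j]=\sum_{i=1}^n\lambda_i[A_{\eps_j}^f\delta_{x_j^i}]
  \rightarrow\sum_{i=1}^n\lambda_i\sigma^i.
\]
According to (\ref{eq:step}), the limit belongs to each of the closed sets $\crr_T$.
\end{proof}

A smooth vector field on $B$ is {\em admissible} if its flow, for positive times, maps free sets to
free sets. Positive multiples of admissible fields are admissible. Let $\fg$ be the Lie algebra
generated by the fields $\nabla f$, $f\in H$, and let $G$ be the group generated by the flows of
these gradient fields.

\begin{proposition} \label{pr:flow}
The fields $\nabla f$, $f\in\ccf$, and all members of $\fg$, are admissible. In particular, $G$ maps
free sets to free sets.
\end{proposition}

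\begin{proof}
For small $\eta>0$, the map $z\mapsto\exp_z(-\eta\nabla f(z))$ is a diffeomorphism, and
$T_{\eta f}$ is its inverse. By Propositions \ref{pr:prox}(iv) and \ref{pr:transport}, $T_{\eta f}$
preserves free sets. The iterates $(T_{tf/j})^j$ are implicit Euler approximations, and converge to
the time-$t$ flow of $\nabla f$. So $\nabla f$ is admissible.

Now suppose that $\pm Z$ and $\pm Z'$ are admissible. The flows of $\pm(Z+Z')$ and $\pm[Z,Z']$ are
limits of compositions of their flows, and so these fields are admissible too. Since $H=-H$, this
covers all of $\fg$.
\end{proof}

We say that $f$ {\em splits} if, for some $x^*\in B$, the set $T_f(x^*)$ consists of exactly two
points $z_1,z_2$, and both are non-degenerate maxima in (\ref{eq:prox}).

\begin{proposition} \label{pr:split}
\begin{enumerate}
\item[(i)] The set of functions that split is open in $C^\infty(B)$. The set of functions having a
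positive multiple that splits is dense.
\item[(ii)] Suppose that $f\in H$ splits, and that every $n$-point set is free. Then every
neighbourhood of $\{z_1,z_2\}$ contains a free $(n+1)$-point set.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $f$ splits. By the implicit function theorem, for $x$ near $x^*$ there are
non-degenerate local maxima $z_i(x)$ near $z_i$, with values $\varphi_i(x)$, and
$T_f(x)\subset\{z_1(x),z_2(x)\}$. The gradients $\nabla\varphi_i(x^*)=\exp_{x^*}^{-1}z_i$ are
distinct. So $\varphi_1-\varphi_2$ takes both signs in every neighbourhood of $x^*$. After a small
perturbation of $f$, the two branches persist and $\varphi_1-\varphi_2$ still has a zero near $x^*$.
This proves openness.

If $f$ is not constant and $v$ is large, then Proposition \ref{pr:prox}(iii) provides $x^*$ and
distinct $z_1,z_2\in T_{vf}(x^*)$. Let $\beta\ge0$ be a smooth function that has non-degenerate zeros
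at $z_1$ and $z_2$, and is positive on the rest of $T_{vf}(x^*)$. Then $v(f-\eta\beta)$ splits for
every $\eta>0$. This completes the proof of (i).

For (ii), fix $\lambda\in(0,1)$ and a ball $V$ about $z_1$ whose closure excludes $z_2$. For large
$j$, the ball of radius $1/j$ about $x^*$ contains a point at which $T_f(x)=\{z_1(x)\}$, and another
at which $T_f(x)=\{z_2(x)\}$. By Proposition \ref{pr:prox}(iv) we can choose $\eps_j\le1/j$ such
that the continuous function
\[
x\mapsto[A_{\eps_j}^f\delta_x](V)
\]
exceeds $\lambda$ at the first point, and is less than $\lambda$ at the second. It therefore equals
$\lambda$ at some point $x_j$ of the ball. A further application of Proposition \ref{pr:prox}(iv)
shows that
\[
[A_{\eps_j}^f\delta_{x_j}]\rightarrow\lambda\delta_{z_1}+(1-\lambda)\delta_{z_2}.
\]

Choose distinct points $a_2,\ldots,a_n$ near $x^*$, independently of $\lambda$, at which $T_f$ is
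single-valued. The sets $\{x_j,a_2,\ldots,a_n\}$ are free by hypothesis. Since $\lambda$ is arbitrary
and $\crr$ is closed, Proposition \ref{pr:transport} shows that
$\{z_1,z_2,T_f(a_2),\ldots,T_f(a_n)\}$ is free. These $n+1$ points are distinct by Proposition
\ref{pr:prox}(i).
\end{proof}

\section{Magnification at a sink} \label{se:mag}

To complete the induction we must pass from one free $n$-point set to all of them, under a condition
that does not depend on $n$. We do this by contracting the set towards a sink, where admissible
fields can be replaced by polynomial ones. Renormalisation at a contracting fixed point is a
standard tool in the study of groups of diffeomorphisms. (See, for example, \cite{lore}.)

Let $\cq$ be the finite set of Euclidean gradients of the monomials on $\R^d$ of degrees $1$ to $4$.
For an open set $\Omega\subset\R^d$, let $\Omega^{(n)}$ be the set of $n$-tuples of distinct points
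of $\Omega$.

\begin{proposition} \label{pr:poly}
The Lie algebra generated by $\cq$ contains every polynomial vector field.
\end{proposition}

\begin{proof}
It contains $x_i^l\partial_i$ for $l\le3$, and hence for all $l$, since
$[x_i^2\partial_i,x_i^l\partial_i]=(l-2)x_i^{l+1}\partial_i$. For $i\ne j$,
\[
[x_i\partial_i,\,x_i\partial_j+x_j\partial_i]=x_i\partial_j-x_j\partial_i
\quad{\rm and}\quad[x_i^l\partial_i,\,x_i\partial_j]=x_i^l\partial_j.
\]
So it contains all linear fields, and all the fields $x_i^l\partial_j$. Its homogeneous components are
therefore invariant under linear changes of coordinates of positive determinant. It follows that it
contains $\ell(x)^l\partial_j$ for every linear form $\ell$. These fields span the polynomial fields.
\end{proof}

Take coordinates $x$ centred at a point $o\in B$. Let $Z$ be a smooth vector field on $B$ with
$Z(x)=-x+O(|x|^2)$, and let $U$ be the basin of attraction of $o$. The linear part has no resonances,
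and so $Z$ is smoothly linearisable near $o$ by Sternberg's theorem \cite{ster}. Extending the
conjugacy along the flow, we obtain a diffeomorphism
\begin{equation}
\theta:U\rightarrow\R^d,\qquad\theta(x)=x+O(|x|^2),\qquad(\theta_*Z)(\xi)=-\xi. \label{eq:theta}
\end{equation}

\begin{proposition} \label{pr:zoom}
Let $\Omega$ be $\R^d$ or $\R^d\setminus\{0\}$. Suppose that $\pm Z$ are admissible. Suppose also that,
for each $Q\in\cq\cup(-\cq)$, there are $r_j\downarrow0$ and admissible fields $Z_j$ such that
\begin{equation}
r_j^{-1}Z_j(r_j\xi)\rightarrow Q(\xi)\quad\hbox{locally uniformly on }\Omega. \label{eq:zoom}
\end{equation}
Then, for every $n$, the set
\[
\cc:=\left\{(\xi_1,\ldots,\xi_n)\in\Omega^{(n)}:\ \theta^{-1}\{\xi_1,\ldots,\xi_n\}
  \hbox{ is free}\right\}
\]
is a union of connected components of $\Omega^{(n)}$.
\end{proposition}

\begin{proof}
By (\ref{eq:theta}), the fields $r_j^{-1}(\theta_*Z_j)(r_j\xi)$ also converge to $Q$, locally uniformly
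on $\Omega$. In the chart $\theta$, the flow of such a field is obtained by following $Z$, then $Z_j$,
and then $-Z$. So it preserves freeness. The set $\cc$ is closed in $\Omega^{(n)}$. It is therefore
invariant under the simultaneous motion of the $n$ points along $Q$, for as long as they remain in
$\Omega$.

Polynomial fields take arbitrary values at $n$ distinct points. By Proposition \ref{pr:poly}, the
simultaneous motions thus form a symmetric, bracket-generating family on $\Omega^{(n)}$. By the
Chow-Rashevskii theorem, they connect any two points of the same component.
\end{proof}

\section{Two or more sensors} \label{se:two}

We first give a sufficient condition for universality. It involves only pairs of points and finitely
many brackets.

\begin{theorem} \label{th:criterion}
The sensor $h$ is universal if the following conditions hold.
\begin{enumerate}
\item[(H1)] Some $f_0\in H$ attains its maximum at a single point $p$, and this maximum is
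non-degenerate.
\item[(H2)] Some $f\in H$ splits.
\item[(H3)] For any $x,x'\in B$, some member of $G$ maps both points into the basin of attraction of
$p$ under $\nabla f_0$.
\item[(H4)] At some point $o$ of the orbit $Gp$, every $3$-jet of a vector field is the $3$-jet of a
member of $\fg$.
\end{enumerate}
\end{theorem}

\begin{proof}
We claim that any finite set $\{x_1,\ldots,x_n\}$ can be mapped into the basin of $p$ by a member of
$G$. By induction, we may assume that $x_1,\ldots,x_{n-1}$ are already there. Let $\phi_t$ be the flow
of $\nabla f_0$. Along some sequence $t_j\rightarrow\infty$, the point $\phi_{t_j}(x_n)$ converges to
some $x'$, and the other points converge to $p$. Let $g$ be given by (H3) for the pair $p,x'$. Since
the basin is open, $g\circ\phi_{t_j}$ has the required property for large $j$. By following
$\nabla f_0$ further and then mapping $p$ to $o$, we see that any finite set can be mapped by $G$ into
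any neighbourhood of $o$.

Fix coordinates centred at $o$. By (H4), there is a field $Z\in\fg$ with $3$-jet $-x$. If
$Q\in\cq\cup(-\cq)$ has degree $l\le3$, then there is also a field $Z_Q\in\fg$ with $3$-jet $Q$. The
fields $Z_j:=r_j^{1-l}Z_Q$ satisfy (\ref{eq:zoom}) on $\Omega=\R^d$, for any $r_j\downarrow0$. The space
$(\R^d)^{(n)}$ is connected if $d\ge2$, and its components differ only by permutations if $d=1$. So
Proposition \ref{pr:zoom} shows that, if one $n$-point subset of the neighbourhood $U$ of $o$ is free,
then all are. Since $G$ is a group, the first paragraph extends this to $B$: {\em if one $n$-point set
is free, then every $n$-point set is free}.

For any $s>0$, the measure $K_s\nu$ has a positive density. So $[e^{vf_0}K_s\nu]\rightarrow\delta_p$ as
$v\rightarrow\infty$, and $\{p\}$ is free. Induction on $n$, using (H2) and Proposition
\ref{pr:split}(ii), now shows that every finite set is free.
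\end{proof}

\begin{theorem} \label{th:generic}
Let $B$ be a closed Riemannian manifold and let $m\ge2$. The sensors satisfying (H1)--(H4) form an open,
dense subset of $C^\infty(B;\R^m)$. For each of them, all the conclusions of Proposition
\ref{pr:conseq} hold. In particular, for every drift, every prior and every $t>0$, the law of $\pi_t$
has support $\Nbar$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:criterion}, only the first statement needs proof.

{\em Openness.} When $h$ is perturbed, we keep fixed the coefficients and flow times that define members
of $H$, $\fg$ and $G$. Condition (H1) is open, and $p$ varies continuously. Condition (H2) is open by
Proposition \ref{pr:split}(i). Some open ball about $p$ lies in the basin for all nearby sensors. By (H3),
each pair of points is mapped into this ball by a member of $G$, and the same composition of flows works
for nearby pairs and nearby sensors. So (H3) persists, by compactness of $B\times B$. Finally, (H4) is the
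linear independence of finitely many jets at a point $g(p)$ that varies continuously.

For density, note that (H1) and (H2) each hold on an open, dense set. We show that, for a residual set of
sensors, $G$ is transitive on pairs of distinct points, and $\fg$ realises all $3$-jets at a fixed point
$o$. These properties imply (H3) and (H4). Only $h_1$ and $h_2$ are used.

{\em Transitivity on pairs.} This step adapts to gradient fields the transversality argument used for
general vector fields in \cite{lobr,agsa}. Generically, $dh_1$ and $dh_2$ have no common zero. Then, for
any $x\ne x'$, one of the three functions $f=h_1+jh_2$, $j=0,1,2$, has a non-zero differential at both
points. Fix $j$, and consider the open set of two-point jets of $(f,h_2)$, of order $4d+1$, for which
this is so. To such a jet associate the $4d+1$ vectors
\begin{equation}
\left((\ad_{\nabla f}^k\nabla h_2)(x),\ (\ad_{\nabla f}^k\nabla h_2)(x')\right)\in T_xB\oplus T_{x'}B,
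\qquad0\le k\le4d. \label{eq:vectors}
\end{equation}
In coordinates for which $\nabla f=\partial_1$, the field $\ad_{\nabla f}^k\nabla h_2$ has components
$\sum_l g^{il}\partial_1^k\partial_lh_2$, plus terms involving lower derivatives of $h_2$. For fixed $f$,
the vectors (\ref{eq:vectors}) therefore depend linearly and surjectively on the jet of $h_2$. So the map
from jets to tuples of vectors is a submersion.

The $(4d+1)$-tuples that fail to span a space of dimension $2d$ form a finite union of submanifolds, each
of codimension at least $2d+2$. This exceeds $\dim(B\times B)$. By the multijet transversality theorem
(Theorem II.4.13 in \cite{gogu}), the two-point jets of a residual set of sensors avoid their preimages.
For these sensors, $\fg$ spans $T_xB\oplus T_{x'}B$ whenever $x\ne x'$. The complement of the diagonal in
$B\times B$ is connected, even if $d=1$. So $G$ is transitive on it, by the Chow-Rashevskii theorem.

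{\em Jets.} Let $u_1,\ldots,u_J$ be the monomials of degrees $1$ to $4$, and let $Q_1,\ldots,Q_J$ be their
Euclidean gradients. By Proposition \ref{pr:poly}, there are iterated brackets $w_\alpha$ such that the
homogeneous fields $w_\alpha(Q_1,\ldots,Q_J)$ form a basis of the polynomial fields of degree at most $3$.
If smooth fields $V_i$ have lowest-order Taylor terms $Q_i$ at $0$, then $w_\alpha(V_1,\ldots,V_J)$ has
lowest-order term $w_\alpha(Q_1,\ldots,Q_J)$. So the $3$-jets of the fields $w_\alpha(V_1,\ldots,V_J)$ form a
basis. They depend only on the $s$-jets of the $V_i$, for some fixed $s$.

Put $k_i:=i(s+1)$. Consider the condition that the $3$-jets at $o$ of the fields
\begin{equation}
w_\alpha\left(\ad_{\nabla h_1}^{k_1}\nabla h_2,\ \ldots,\ \ad_{\nabla h_1}^{k_J}\nabla h_2\right)
\label{eq:words}
\end{equation}
form a basis. This is the non-vanishing of a polynomial in a finite jet of $(h_1,h_2)$ at $o$. So it holds
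on an open, dense set of sensors if it holds for one sensor.

Choose $h_1$ with $|\nabla h_1(o)|=1$. Take coordinates centred at $o$ in which $\nabla h_1=\partial_1$ and
the metric at $o$ is Euclidean. Let $\tilde u_i$ be the monomial obtained by integrating $u_i$ with respect
to $x_1$, from $0$, $k_i$ times. The field $V_i:=\partial_1^{k_i}\nabla\tilde u_i$ has lowest-order term
$Q_i$. For $l>i$, the field $\partial_1^{k_i}\nabla\tilde u_l$ has zero $s$-jet, since $k_l-k_i\ge s+1$. Let
$h_2:=\sum_lR^l\tilde u_l$ near $o$. As $R\rightarrow\infty$, the $s$-jet of
$R^{-i}\ad_{\nabla h_1}^{k_i}\nabla h_2$ converges to that of $V_i$. Rescaling the arguments in
(\ref{eq:words}) only rescales the brackets. So the condition holds for large $R$, which completes the proof.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(i)] Conditions (H1)--(H4) depend only on $H$. So the conclusions hold for any constant, non-singular
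covariance of the observation noise, however large.
\item[(ii)] $\Nbar$ is dense in the manifold of positive densities of class $C^k$, for each $k$. So the
filter has full support there too. The $\alpha$-divergences $\cd_\alpha$ are continuous on $\Nbar$
\cite{newt18}. Hence, almost surely, $\liminf_n\cd_\alpha(\pi_n\,|\,P)=0$ for all $\alpha\in\R$ and all
$P\in\Nbar$.
\item[(iii)] If a spatially constant control is added to (\ref{eq:control}), then the normalisation can be
dropped from Proposition \ref{pr:conseq}(i). Any non-zero finite measure can then be steered, in any given
positive time, into any $C^\infty$-neighbourhood of any smooth, positive function.
\end{enumerate}
\end{remark}

\section{A single sensor} \label{se:one}

If $m=1$, then $\fg$ has dimension at most one, and (H4) fails. However, the field
$\nabla(|\nabla h|^2+2h)$ is still admissible. We design $h$ so that this one field displays all the members
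of $\cq\cup(-\cq)$, at different scales, near the maximum of $h$.

\begin{theorem} \label{th:scalar}
Every closed Riemannian manifold admits a universal sensor $h\in C^\infty(B;\R)$. For this sensor, all the
conclusions of Proposition \ref{pr:conseq} hold.
\end{theorem}

\begin{proof}
{\em Construction.} Since $B$ is connected, it admits a Morse function $h$ with exactly one local maximum
$p$ and exactly one local minimum $q$. We add a constant and compose with a diffeomorphism of $B$. By the
Morse lemma, we can thereby arrange that $q$ is outside the cut locus of $p$, and that
\[
h(x)=-\half|x|^2
\]
in normal coordinates on a small ball $D$ about $p$. If $d=1$, then $p$ and $q$ divide the circle into two
open arcs of unequal length. In that case we also arrange that $|\nabla h|$ attains its maximum only on the
longer arc, $I$. We shrink $D$ so that the Hessian of $h$ is uniformly negative definite on $D$, and so that
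$|\nabla h|$ is less than half its maximum there.

We make two perturbations, both compactly supported in $D$, flat at $p$, and small in $C^2$. They preserve
the properties above, apart from the exact formula on $D$. They also leave the radial derivative of $h$
negative on $D\setminus\{p\}$. So the basin $U$ of $p$ under $\nabla h$ is unchanged. It is dense in $B$,
because its complement is a finite union of stable manifolds of lower dimension.

For the first perturbation, take $v$ so large that $T_{vh}(B)\subset D$, and that $T_{vh}(x^*)$ has more than
one point for some $x^*$. Note that $p\notin T_{vh}(x^*)$: otherwise $x^*=p$ by Proposition
\ref{pr:prox}(i), whereas $T_{vh}(p)=\{p\}$. So the function $\beta$ in the proof of Proposition
\ref{pr:split}(i) can be chosen with compact support in $D\setminus\{p\}$. After a small multiple of $\beta$ has
been subtracted from $h$, the function $vh$ splits, and $h=-\half|x|^2$ on a smaller ball $D'$.

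For the second perturbation, let $(u_j,j\ge1)$ list the monomials of degrees $1$ to $4$ and their negatives,
each infinitely often. By solving an ordinary differential equation along rays and cutting off, choose
$f_j\in C_c^\infty(\R^d\setminus\{0\})$ such that
\[
2(f_j-\xi\cdot\partial f_j)=u_j\quad\hbox{on}\quad S_j:=\{(j+1)^{-1}<|\xi|<j+1\},
\]
where $\partial$ is the Euclidean gradient. Let $\gamma_j(x):=\eta_jr_j^2f_j(x/r_j)$. Choose $r_j\downarrow0$
so quickly that the supports of the $\gamma_j$ are disjoint, lie in $D'$, and shrink to $p$. Then choose
$\eta_j>0$ so small that $\eta_j\|f_j\|_{C^2}^2\rightarrow0$, and that $\sum_j\gamma_j$ converges in
$C^\infty(B)$ to a small function. We add this function to $h$. By Proposition \ref{pr:split}(i), $vh$ still
splits.

{\em Magnification.} By Gauss's lemma, the Riemannian gradient of $\half|x|^2$ is $x\cdot\partial$. So, on
$r_jS_j$,
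\[
|\nabla h|^2+2h=2(\gamma_j-x\cdot\partial\gamma_j)+|\nabla\gamma_j|^2
  =\eta_jr_j^2\,u_j(x/r_j)+|\nabla\gamma_j|^2.
\]
The gradient of the last term is $O(\eta_j^2r_j\|f_j\|_{C^2}^2)$. The fields
\[
Z_j:=\eta_j^{-1}\nabla(|\nabla h|^2+2h)
\]
are admissible by Proposition \ref{pr:flow}. Along a subsequence on which $u_j=u$, they satisfy
(\ref{eq:zoom}) with $Q=\partial u$ and $\Omega=\R^d\setminus\{0\}$. So Proposition \ref{pr:zoom} applies,
with $Z=\nabla h$.

We also need the following observation. If $x\ne p$ is outside the cut locus of $p$, and $v'$ is large, then
$T_{v'h}(x)$ is a single point of $D\setminus\{p\}$. Indeed, all the maximisers lie in a small convex ball
about $p$, on which $v'h-\half\dist(x,\cdot)^2$ is smooth and strictly concave. The point $p$ is excluded by
Proposition \ref{pr:prox}(i).

{\em Rearrangement.} We claim that, if $U\setminus\{p\}$ contains a free $n$-point set, then every $n$-point
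set is free. For $d\ge2$ this follows from Proposition \ref{pr:zoom}, since $\Omega^{(n)}$ is connected and
$U$ is dense.

For $d=1$, Proposition \ref{pr:zoom} shows that freeness of a subset of $U\setminus\{p\}$ depends only on the
numbers of its points in the two arcs. Take $f=v'|\nabla h|^2$, with $v'$ so large that $T_f(B)\subset I$. By
Proposition \ref{pr:prox}(ii), we may move the points of the given set within their arcs so that $T_f$ is
single-valued at each. By Proposition \ref{pr:transport}, their images form a free $n$-point subset of $I$.
Hence all $n$-point subsets of $I$ are free. The arc $I$ contains the antipode of $p$, and we can place any
number of the $n$ points on each side of it. In the arclength coordinate centred at $p$, the point
$z=T_{v'h}(x)$ satisfies $v'h'(z)=z-x$. For large $v'$ it therefore has the same sign as $x$. Applying
$T_{v'h}$, we obtain free sets with every distribution of the $n$ points between the two arcs. This proves the
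claim.

{\em Induction.} Since $[e^{-v'h}K_s\nu]\rightarrow\delta_q$ as $v'\rightarrow\infty$, for any $s>0$, the set
$\{q\}$ is free. By Proposition \ref{pr:transport} and the observation above, so is the one-point set
$T_{v'h}(q)\subset U\setminus\{p\}$, for large $v'$. Hence every one-point set is free. If every $n$-point set
is free, then Proposition \ref{pr:split}(ii), applied to $vh$, provides a free $(n+1)$-point subset of
$D\setminus\{p\}$. The claim then shows that every $(n+1)$-point set is free.
\end{proof}

A symmetry of the model and the prior confines the filter to the symmetric densities. The next proposition
shows that there can be further constraints, which are inequalities rather than identities.

\begin{proposition} \label{pr:cos}
Let $B=\R/2\pi\mathbb{Z}$, $b=0$, $h(x)=\cos x$ and $\pi_0=\mu$. Then, for every continuous observation path,
the logarithm of the density of $\pi_t$ is a concave function of $\cos x$.
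\end{proposition}

\begin{proof}
By Proposition \ref{pr:cont}, it suffices to consider smooth paths $y$. The solution of (\ref{eq:control}) is
then smooth, positive and even. So it equals $\exp u(t,\cos x)$, where $u$ is smooth for $z=\cos x\in[-1,1]$, and
\[
\partial_tu=\half(1-z^2)(u''+u'^2)-\half zu'-\half z^2+\dot yz.
\]
The function $w:=u''$ vanishes at $t=0$ and satisfies
\[
\partial_tw=\half(1-z^2)w''+\left((1-z^2)u'-{\textstyle\frac52}z\right)w'
  +\left((1-z^2)w-4zu'-2\right)w-u'^2-1.
\]
The first two terms on the right-hand side are non-positive at any spatial maximum of $w$, including one at
$z=\pm1$. The coefficient of $w$ is bounded on bounded time intervals. The maximum principle now shows that
$w\le0$.
\end{proof}

\begin{remark}
The estimation algebra of this example is the Lie algebra generated by $L=\half\partial_x^2-\half h^2$ and $h$.
With any function $f(z)$, it contains $[[L,h],f]=(1-z^2)f'(z)$. So it contains every polynomial in $\cos x$, up
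to additive constants. Nevertheless, the filter never approaches the even density proportional to
$\exp(\cos2x)$. The size of the estimation algebra therefore does not determine the support.
\end{remark}

\section{Concluding Remarks}

For an elliptic signal on a closed manifold, and an open, dense set of sensors with at least two components,
no proper closed subset of $\Nbar$ contains the filter. In this sense the non-parametric state space proposed
in \cite{newt18} is no larger than necessary. A finite-dimensional exponential family may approximate such a
filter well on average, but its Kullback-Leibler error is unbounded along almost every trajectory.

The controls that lead to a given density first take the posterior very close to the boundary of $\Nbar$. Each
stage of the induction must prepare the weights for the next, to exponential accuracy. We have not estimated
the resulting probabilities in (\ref{eq:full}), and they may be extremely small.

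Two questions remain open here. The first is whether universality is generic among scalar sensors; Theorem
\ref{th:scalar} and Proposition \ref{pr:cos} show only that both behaviours occur. The second is whether
Theorem \ref{th:generic} extends to reflecting boundaries, or to $\R^d$. Proposition \ref{pr:prox}(iii), which
supplies the splitting, uses the fact that $B$ is closed. It has no counterpart for linear sensors on $\R^d$,
whose proximal maps are translations. This is consistent with the Gaussian posteriors of the Kalman-Bucy filter.

\end{document}
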